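# Memory Onset and the AT-Line in Dilute Batch Minority Games: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the dilute batch minority game has no ergodic stationary state below the AT-line, although the integrated response is finite on that line. The number of links per agent is assumed to diverge, and the thermodynamic limit precedes the long-time limit. The key step is a variance identity for two nearly identical games. For symmetric dilution the line is Galla's memory-onset line, and the replica-symmetric ground state energy is exact on and above it. For asymmetric dilution ergodicity fails before his memory-onset condition is met. As in his work, ergodicity of the batch rule above the line remains a hypothesis.

## 1. Introduction

In the minority game (MG), many agents repeatedly choose between two actions, and the less popular action wins [1]. The main parameter is the number $\alpha$ of information patterns per agent. Replica [2] and generating functional [3] calculations place a transition at $\alpha_*=0.3374\ldots$, where the integrated response diverges. The transition changes when agents correct for their market impact. Replica symmetry then fails at a de Almeida–Thouless (AT) line [4, 5], and memory appears on the same line at finite response [6].

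Galla [7] found this coincidence in the dilute MG, where each agent reacts to a random subset of the others. His derivation is formal, and we know of no rigorous version. It starts from two disorder averages whose details are omitted. It then uses a series expansion of the memory kernel, a four-parameter saddle point and the spectrum of a block Hessian.

Here one variance identity locates the transition, in place of both the expansion and the Hessian (section 3.3). A pointwise inequality replaces the saddle point. Lemmas 1 and 2 replace the omitted averages and take most of the space. No path integral or continuation in the number of replicas is needed.

Two limitations are shared with [7]. We do not prove that the batch rule equilibrates above the line. Below the line we prove instability of the replica-symmetric solution, but do not determine the true ground state. One claim of [7] needs correction: with ergodicity defined as below, the ergodic phase of the asymmetric model cannot extend to the memory-onset (MO) line. Galla later found the analogous ordering in replicator models [8], using the stability analysis of [9].

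Lemma 1 uses the dynamical cavity method [10], made rigorous for matrices with independent entries in [11, 12]. Our iteration in section 4.1 follows Bolthausen [13]. Matching such an iteration with Gordon's bound [14] is the strategy of [15]. Lemma 2 uses Lindeberg replacement as in [16].

## 2. Model definitions

Each of $N$ agents holds two independent uniform strategies in $\{\pm1\}^P$, with half-sum $\omega_i$ and half-difference $\xi_i$. The scores evolve by

$$q_i(t+1)=q_i(t)-\frac{2}{cN}\sum_jc_{ij}\,\xi_i\cdot\big(\xi_js_j(t)+\omega_j\big),\qquad s_j(t)=\operatorname{sgn}q_j(t),\tag{1}$$

with $\operatorname{sgn}0=1$. The $q_i(0)$ are i.i.d. with a fixed law, and $c_{ii}=1$. The pairs $(c_{ij},c_{ji})\in\{0,1\}^2$, $i<j$, are i.i.d. with means $c$ and covariance $\Gamma c(1-c)$. Links, strategies and initial scores are independent.

We assume $n=cN\to\infty$ and $P/n\to\alpha>0$, and allow $c$ to tend to any limit in $[0,1)$. In limiting formulas $c$ denotes this limit, and terms with a factor $c$ are dropped if it is zero.

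Let $V_i=\sqrt{2/n}\,(\xi_i,\omega_i)$, a $P\times2$ matrix with first column $X_i$. Its rows are independent and centred, with covariance $I/n$. For $\Gamma=1$ the Hamiltonian of [7] is

$$H_c(m)=\frac1{2\alpha}\sum_{ij}c_{ij}\,x_iV_i^\top V_jx_j^\top,\qquad x_i=(m_i,1),\quad m_i\in[-1,1].$$

As $N\to\infty$, a typical agent follows an effective process $s(t)$ with response function $G_{tt'}$ (Lemma 1). Write $\bar s_T=T^{-1}\sum_{t<T}s(t)$. We call the game **ergodic** if, for some random variable $m$ and some real $\chi$,

$$\bar s_T\to m\ \text{ in }L^2,\qquad\frac1T\sum_{t'<T}\Big|\sum_{t<T}G_{tt'}-\chi\Big|\to0.\tag{2}$$

This is our precise form of the assumptions of time-translation invariance, finite response and weak long-term memory. Indeed, suppose as in [6, 7] that $G_{tt'}=\tilde G(t-t')+\hat G(t')$ for $t'<t$, with both parts absolutely summable. For $\chi=\sum\tilde G$, the second expression in (2) then tends to the total memory $\sum|\hat G|$.

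Let $\operatorname{clip}$ be the projection onto $[-1,1]$, let $g$ be a standard Gaussian, and put

$$R=\alpha\Big[\frac c{1+\chi}+(1-c)(1-\Gamma\chi)\Big],\qquad\kappa=\frac c{(1+\chi)^2}+1-c.$$

The stationary equations of [7], which for $\Gamma=1$ are also its replica-symmetric equations, read

$$Q=\mathbb E\operatorname{clip}(g/\zeta)^2,\qquad\chi R=1-\phi=\operatorname{erf}(\zeta/\sqrt2),\qquad\zeta=\frac R{\sqrt{\alpha\kappa(1+Q)}}>0.\tag{3}$$

For a solution of (3) define

$$\Lambda=\frac{\alpha\kappa\chi}R=\frac{1-\phi}{\zeta^2(1+Q)},\qquad\Lambda_{\rm MO}=\frac{\alpha\chi}R\Big[\frac c{(1+\chi)^2}+\Gamma(1-c)\Big].\tag{4}$$

The MO-line of [7] is $\Lambda_{\rm MO}=1$. Its AT-line, defined there for $\Gamma=1$, is $\Lambda=1$. We use that name for all $\Gamma$.

**Theorem.** *Let $0\le c<1$, $0\le\Gamma\le1$ and $cN\to\infty$. Let $\chi_c$ be the positive root of $\kappa(\chi)=(1+\Gamma)(1-c)\chi$, and set*

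$$\alpha_c=\frac{\alpha_*}{\chi_c^2\,\kappa(\chi_c)}.$$

*(i) If the game is ergodic, then $Q=\mathbb Em^2$, the response $\chi$ and the frozen fraction $\phi$ solve (3), and $\Lambda\le1$.*

*(ii) A solution with $\Lambda\le1$ exists if and only if $\alpha\ge\alpha_c$. It is unique, has $\chi\le\chi_c<\infty$, and has $\Lambda=1$ exactly at $\alpha_c$. In particular, the game is not ergodic for $\alpha<\alpha_c$.*

*(iii) For $\Gamma=1$ the MO-line is the AT-line $\alpha=\alpha_c$. It lies strictly below $\alpha_c$ for $0<\Gamma<1$, and is absent for $\Gamma=0$.*

*(iv) Suppose $cN\ge\log^2N$. For any solution of (3), the two replicas constructed in section 4.1 merge if and only if $\Lambda\le1$.*

*(v) For $\Gamma=1$ and $\alpha\ge\alpha_c$, the solution in (ii) gives*

$$\lim_{N\to\infty}\frac{\mathbb E\min H_c}N=\frac{1+Q}2\Big[\frac c{(1+\chi)^2}+(1-c)(1-2\chi)\Big]=\frac{R(1+Q)(1-\Lambda)}{2\alpha}.$$

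*This vanishes exactly at $\alpha_c$.*

## 3. Dynamics

### 3.1. Cavity argument and single effective agent process

We treat a slightly larger class of rules, so that one lemma also serves the statics. Fix a horizon $T$ and a lower triangular $T\times T$ matrix $B$. Let $x_i$ be the $T\times2$ matrix with rows $(s_i(t),w_i(t))$. Define

$$U_i=-\sum_j\ell_{ij}\,x_jV_j^\top V_i,\qquad\ell_{ij}=(c_{ij}-c)I+cB,$$

and let $u_i$ be the first column of $U_i$.

The agents carry i.i.d. labels, independent of the disorder. A label fixes the signs $w_i(t)$ and a non-zero $s_i(0)\in[-1,1]$. A *rule* sets $s_i(t+1)=\varphi(u_i(t)+v_i(t))$. Here $\varphi$ is $\operatorname{sgn}$ or a rescaled $\operatorname{clip}$. The term $v_i(t)$ is a function of the label plus a fixed linear combination of $s_i(0),\dots,s_i(t)$ and the earlier $u_i$. The game (1) is a rule with $B=I$ and $w=1$. Two runs on the same disorder are covered by listing their times consecutively, with $B$ block diagonal.

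**Lemma 1.** *Suppose $B=I$ or $n\ge\log^2N$. The empirical law of $(x_i,U_i)$ converges weakly, in probability, to that of a single agent who obeys the same rule with*

$$U=Z-\mathcal Rx,\qquad\mathcal R=\alpha\big[cK+(1-c)(I-\Gamma G)\big],\qquad K=(I+BG)^{-1}B.\tag{5}$$

*The two columns of $Z$ and the label are independent. Each column is centred Gaussian with covariance*

$$\Sigma=\alpha\big[cKDK^\top+(1-c)D\big],\qquad D=\mathbb E\,xx^\top.\tag{6}$$

*The matrix $G$ is the derivative of $\mathbb Es$ with respect to a shift of the first column $z$ of $Z$. For $B=I$, the numbers $c(KDK^\top)_{tt}$ are bounded uniformly in $t$.*

Since $G$ is strictly lower triangular, these equations determine the process step by step. For two runs $G$ is block diagonal, by induction. If the centred variable $\eta$ is jointly Gaussian with $z$, and the pair is independent of the label, integration by parts gives

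$$\mathbb E[s(t)\eta]=\sum_{t'}G_{tt'}\,\mathbb E[z(t')\eta].\tag{7}$$

*Proof.* Until the last step, assume that $n\ge\log^2N$ and that $\varphi$ is smooth with bounded derivatives and $|\varphi|\le1$. Estimates hold with probability tending to one.

*Step 1: stability.* We use [17, Corollary 3.12 and Remark 3.13]. Consider a matrix of dimensions $O(N)$ with independent centred entries bounded by $\sigma_*$, whose variances sum to at most $\sigma^2$ in each row and column. Its norm is $O(\sigma+\sigma_*\sqrt{\log N})$.

Thus $V=(V_1,\dots,V_N)$ satisfies $c\|V\|^2=O(1)$, and its restriction to the $O(n)$ neighbours of a given agent has norm $O(1)$. Given $V$, apply the bound to the strict triangular parts of $((c_{ij}-c)V_i^\top V_j)$, one block entry at a time. Here $\sigma^2=O(c\|V\|^2)$, and $\sigma_*^2=O(\log N/n)$ by Hoeffding's inequality. Hence the linear map $x\mapsto U$ is bounded. By induction on time, an extra field $\theta$ changes the trajectories by $O(|\theta|)$ in Euclidean norm.

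Let $\mathcal G_{jk}=\partial s_j/\partial\theta_k$. These $T\times T$ blocks form a bounded operator. Introduce

$$F_i=-c\sum_jx_jV_j^\top V_i,\qquad\tau_i=c\sum_j(X_j\cdot X_i)\,\mathcal G_{ji}.$$

For now, $G,D,\tau,S$ denote the averages over $i$ of $\mathcal G_{ii}$, $x_ix_i^\top$, $\tau_i$ and $-F_ix_i^\top$.

*Step 2: adding one agent.* Call one agent $0$, and mark the system without it by $\circ$. A prescribed trajectory $x_0$ exerts on the others the field $\theta_k=-\ell_{k0}x_0V_0^\top X_k$. The resulting first-order change $\delta$ of $u$ is a bounded combination of the columns of finitely many matrices $JV_0$. Each $J$ has $P$ columns and norm $O(1)$, and is independent of $V_0$. Hence

$$\mathbb E_{V_0}\|JV_0\|_4^4=O(Pn^{-2})=o(1),$$

where the norm is entrywise. By Taylor's formula, $u^\circ+\delta$ solves the perturbed equations with an error of norm $O(\|\delta\|_4^2)=o(1)$. Step 1 gives $u=u^\circ+\delta+o(1)$. Therefore, uniformly in $x_0$,

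$$U_0=-\ell_{00}x_0V_0^\top V_0-\sum_{j\ne0}\ell_{0j}x_j^\circ V_j^\top V_0+\sum_{j,k\ne0}\ell_{0j}\mathcal G^\circ_{jk}\ell_{k0}\,x_0V_0^\top X_kX_j^\top V_0+o(1).\tag{8}$$

The same formula holds for $F_0$, with $cI$ in place of $\ell_{00}$ and $\ell_{0j}$. Both formulas may be differentiated in $s_0$. Indeed $\max_j|u_j-u_j^\circ|=o(1)$, so the response operator of the other agents changes by $o(1)$.

*Step 3: averaging over that agent.* For a bounded $P\times P$ matrix $J$ independent of $V_0$, a variance computation gives $V_0^\top JV_0=n^{-1}(\operatorname{tr}J)I+o(1)$. Put

$$b_1=c\sum_jx_j^\circ V_j^\top,\qquad b_2=\sum_j(c_{0j}-c)x_j^\circ V_j^\top.$$

Averaging over the links of agent $0$ gives, up to $o(1)$,

$$\frac1n\sum_{jk}(X_j\cdot X_k)\,\ell_{0j}\mathcal G^\circ_{jk}\ell_{k0}=B\tau^\circ B+\Gamma\alpha(1-c)G^\circ,$$

$$\frac{b_1b_1^\top}n=S^\circ,\qquad\frac{b_1b_2^\top}n=0,\qquad\frac{b_2b_2^\top}n=\alpha(1-c)D^\circ.$$

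These expressions also concentrate. Before division by $n$, a form in the links with coefficient matrix $J$ has variance

$$O\Big(c\sum_jJ_{jj}^2+c^2\|J\|_{\rm HS}^2+c^3N\|J\|^2\Big).$$

In the first line, $J$ is the entrywise product of a bounded operator and a Gram matrix with bounded diagonal, so $\|J\|=O(1)$. In the second, $J$ has bounded diagonal, rank at most $P$ and norm $O(1/c)$. The variance is $O(n)$ in both cases.

With $Z_k=-b_kV_0$ and $M=\alpha cI-\tau^\circ B$, equation (8) becomes, up to $o(1)$,

$$F_0=Z_1-Mx_0,\qquad U_0=BZ_1+Z_2-\big[BM+\alpha(1-c)(I-\Gamma G^\circ)\big]x_0.\tag{9}$$

Differentiating the first relation gives $\tau_0=M\mathcal G_{00}+o(1)$.

The central limit theorem applies to $(Z_1,Z_2)$, because every column of $b_1$ and $b_2$ is $O(\sqrt{\log N})=o(\sqrt n)$. For $b_2$ this follows from Bernstein's inequality. For column $\mu$ of $b_1$, let $x'$ be the trajectories with pattern $\mu$ also deleted. By Hoeffding's inequality, column $\mu$ of $c\sum_jx_j'V_j^\top$ and of every $\sum_j\ell_{ij}x_j'V_j^\top$ is $O(\sqrt{\log N})$, simultaneously for all $\mu$. Restoring the pattern thus adds a field of norm $O(\sqrt{\log N/c})$. By step 1, the column changes by $O(\sqrt c)$ times this amount.

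*Step 4: closing the equations.* Adding agent $0$ changes $x,U,F$ by $o(\sqrt N)$. It changes $\mathcal G$ by a bounded operator of bounded rank plus one of norm $o(1)$. So it changes empirical averages by $o(1)$.

Take a bounded Lipschitz function $\psi_i$ of the label and of $(x_i,U_i,F_i,\mathcal G_{ii},\tau_i)$. Let $\Phi$ be its mean in the Gaussian single-agent process (9), evaluated at the empirical parameters. Put $\Delta=N^{-1}\sum_i\psi_i-\Phi$. Exchangeability and step 3 give

$$\mathbb E\Delta^2=\mathbb E[(\psi_0-\Phi)\Delta]=\mathbb E[(\psi_0-\Phi^\circ)\Delta^\circ]+o(1)=o(1).$$

Convergence extends to $F_ix_i^\top$ and $U_ix_i^\top$, since the fields have bounded mean square. By (7) and (9), every subsequential limit of the parameters is therefore self-consistent and satisfies

$$\tau=MG,\qquad S=MD-SB^\top G^\top.$$

Thus $M=\alpha c(I+GB)^{-1}$, $BM=\alpha cK$ and $BSB^\top=\alpha cKDK^\top$. These are (5) and (6), whose solution is unique. The last assertion of the lemma follows from $S_{tt}\le2c\|V\|^2$.

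*Step 5: removing the extra assumptions.* Return to the original $\varphi$. Within one effective run, suppose $s(0),\dots,s(t)$ are linearly independent in $L^2$. Since $\Sigma\ge\alpha(1-c)D$, the variable $z(t)$ has positive variance given the label and the earlier noise. So the next argument of $\varphi$ has no atom, and $s(t+1)$ is linearly independent of its predecessors. By induction this holds at all times, and (7) determines $G$.

Now approximate $\varphi$ by smooth functions, uniformly away from zero. Induction on time shows that the effective laws and kernels converge. It also shows that the $N$-agent trajectories converge in mean square per agent, with $N\to\infty$ taken first. For the latter, the map $x\mapsto U$ is bounded, and only a vanishing fraction of the arguments of $\varphi$ lie near zero.

Finally, let $B=I$ and $n<\log^2N$. Each trajectory depends only on a graph neighbourhood of bounded radius. Replace $N$ by $N'=\lfloor e^{\sqrt n}\rfloor\le N$, keeping $n$ and $P$. In either graph, the neighbourhoods of two agents are within $n^{O(1)}/N'$ in total variation of two independent Poisson trees. These trees have two-way links at rate $\Gamma n$, and one-way links in each direction at rate $(1-\Gamma)n$. The first two moments of bounded empirical averages thus have the same limits for $N$ and $N'$. ∎

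### 3.2. Stationary state

Consider the game, and assume (2). For any sequence $y(t)$ bounded in $L^2$, the second condition gives

$$\overline{(Gy)}_T-\chi\bar y_T\to0.$$

If $c>0$, apply this to $y=(I+G)^{-1}x$, which is bounded by Lemma 1. We obtain $(1+\chi)\bar y_T\to(m,1)$, so $\chi\ne-1$.

By (6), the correspondence

$$z(t)\longmapsto\big(\sqrt{\alpha c}\,y(t),\ \sqrt{\alpha(1-c)}\,x(t)\big)\tag{10}$$

preserves $L^2$ inner products. Hence $\bar z_T$ converges in $L^2$ to a centred Gaussian $z$ of variance $\alpha\kappa(1+Q)$. Averaging (5) and (7) over time gives

$$q(T)/T\to z-Rm,\qquad\mathbb E[m\eta]=\chi\,\mathbb E[z\eta].\tag{11}$$

Where $z\ne Rm$, the agent is frozen and $m=\operatorname{sgn}(z-Rm)$. In particular, $z=Rm$ wherever $|m|<1$.

### 3.3. Onset of memory

Run a second game with the same disorder and initial scores, but reverse each $\omega_i$ independently with probability $\epsilon>0$. This means setting $w_i=-1$ for those agents. A single effective run depends on $w$ only through $w^2=1$, so the second run is also ergodic. Its limits $(m',z')$ have the same law as $(m,z)$.

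Write $\Delta m=m-m'$ and $\Delta z=z-z'$. The isometry (10) holds jointly for both runs. Together with (11) it gives

$$v:=\mathbb E(\Delta z)^2=\alpha\kappa\big[\mathbb E(\Delta m)^2+4\epsilon\big],\qquad\mathbb E[\Delta m\,\Delta z]=\chi v.\tag{12}$$

Let $\epsilon\to0$. At each fixed time the two runs agree with probability tending to one. This follows by induction from (10), since $q(t)$ has no atom for $t\ge1$. The convergence in (2) is uniform in $\epsilon$, because the law of each run is fixed. Hence $\Delta m\to0$ in $L^2$.

Let $\mathcal F=\{|m|<1,\ |m'|<1\}$. For $0<\delta<1$,

$$\mathbb P(\mathcal F^c,\ \Delta m\ne0)\le\mathbb P(|\Delta m|\ge\delta)+2\,\mathbb P(1-\delta<|m|<1),$$

so the left side tends to zero. Both $\|\Delta m\|_2$ and $\|\Delta z\|_4$ are $O(\sqrt v)$. By Hölder's inequality, $\mathcal F^c$ therefore contributes $o(v)$ to $\mathbb E[\Delta m\,\Delta z]$. On $\mathcal F$ we have $\Delta z=R\,\Delta m$. Thus (12) yields

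$$\alpha\kappa\chi=R\,\frac{\mathbb E[(\Delta m)^2;\mathcal F]}{\mathbb E(\Delta m)^2+4\epsilon}+o(1).$$

The fraction lies in $[0,1]$. Hence $\alpha\kappa\chi=\Lambda R$ for some $\Lambda\in[0,1]$, which is the AT condition.

It remains to check the sign of $R$. If $\chi=0$, then $R=\alpha$. Otherwise the definitions of $R$ and $\kappa$ give

$$\frac1\Lambda=1+\frac1\chi-\frac{(1+\Gamma)(1-c)}\kappa.\tag{13}$$

Since the left side is at least one, $\chi>0$, and so $R>0$ in either case. Section 3.2 now forces $m=\operatorname{clip}(z/R)$ and $\phi=\mathbb P(|z|>R)$. Taking $\eta=z$ in (11) and integrating by parts gives $\chi R=1-\phi$. This proves (i).

The MO condition also has a short description. Linearising $\chi=(1-\phi)/R(\chi)$ at fixed $\phi$ gives

$$\hat\chi=-\frac{\chi R'(\chi)}{R}\,\hat\chi=\Lambda_{\rm MO}\,\hat\chi,$$

which is the bifurcation equation of [7]. By (4), $\Lambda_{\rm MO}=\Lambda$ when $\Gamma=1$.

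## 4. Statics and AT-instability

### 4.1. Two replicas and the AT-line

Fix a solution of (3), and assume $n\ge\log^2N$. Let $L$ be the delay by one time step. Consider the rule with $w=1$ and

$$B=(1+\chi-\chi L)^{-1},\qquad s(0)=\operatorname{clip}(g/\zeta),\qquad s(t+1)=\operatorname{clip}\frac{(u+\mathcal R_0s)(t)}R,$$

where $g$ is the label and $\mathcal R_0=\alpha[c/(1+\chi)+(1-c)(1-\Gamma\chi L)]$.

We claim that $G=\chi L$ and $\mathbb Es(t)^2=Q$. If this holds up to time $t$, then up to that time

$$K=I/(1+\chi),\qquad\mathcal R=\mathcal R_0,\qquad\Sigma=\alpha\kappa D.$$

Hence $s(t+1)=\operatorname{clip}(z(t)/R)$, where $z(t)$ has variance $R^2/\zeta^2$. Equations (3) complete the induction.

Take two replicas of this rule on the same disorder, with jointly Gaussian labels of any correlation in $[0,1)$. By (6), the correlation of their noises evolves under

$$\Psi(\rho)=\frac{1+\mathbb E[\operatorname{clip}(g/\zeta)\operatorname{clip}(g'/\zeta)]}{1+Q},\qquad\mathbb E\,gg'=\rho.$$

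In the limit $N\to\infty$, their mean square distance is $2(1+Q)(1-\rho)$, with $\rho$ the current noise correlation. We say that they *merge* if this distance tends to zero as $t\to\infty$.

The Hermite expansion shows that $\Psi$ is increasing and strictly convex on $[0,1]$, with

$$\Psi(0)>0,\qquad\Psi(1)=1,\qquad\Psi'(1)=\frac{1-\phi}{\zeta^2(1+Q)}=\Lambda.$$

For $\Lambda\le1$ its iterates converge to $1$. For $\Lambda>1$ they converge to its unique fixed point in $(0,1)$, however close the replicas were initially. This proves (iv).

### 4.2. Replica-symmetric energy

Let $\Gamma=1$, and fix a solution with $\Lambda\le1$. We first pass to Gaussian disorder, regarding $x$ as a vector in $\mathbb R^{2N}$.

**Lemma 2.** *We have $\mathbb E\min2\alpha H_c=\mathbb E\min\mathcal H+o(N)$, where*

$$\mathcal H=|Ax|^2+\alpha(1-c)|x|^2+\sqrt{2\alpha(1-c)/N}\;x^\top Wx.$$

*Here $\sqrt NA$ and $W$ are independent matrices of sizes $P\times2N$ and $2N\times2N$, with i.i.d. standard Gaussian entries.*

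*Proof.* Restrict each $m_i$ to a grid of mesh $\delta$. Independent unbiased rounding changes the mean of a quadratic form only through its diagonal, so this costs $O(\delta^2N)$. Replacing the minimum by $-\beta^{-1}\log\sum e^{-\beta(\cdot)}$ costs $O(N\log(1/\delta)/\beta)$. It thus suffices to compare mean free energies at fixed $\beta$ and $\delta$.

Split $c_{ij}=c+(c_{ij}-c)$. The first part gives $|Ax|^2$ with $A=\sqrt c\,V$. The diagonal of the second gives $\alpha(1-c)|x|^2+o(N)$, uniformly in $x$. We make three replacements.

First, replace each $c_{ij}-c$, $i<j$, by a centred Gaussian of the same variance. Taylor expansion to third order bounds the total error by $O(cN^2n^{-3/2})=o(N)$.

Second, given $V$, the off-diagonal part is now a Gaussian process. We claim that its covariance is $2\alpha(1-c)(x\cdot x')^2/N$, up to an error whose supremum has mean $o(N)$. Apart from $o(N)$, the error is a sum of sixteen terms $O(\|\Delta\|)$. In each, $\Delta_{ij}$ is a centred product of two entries of $\sqrt n\,V_i^\top V_j$, and $\Delta_{ii}=0$. Along a four-cycle of distinct agents, these entries converge with all moments to independent Gaussians. Hence $\mathbb E\operatorname{tr}(\Delta\Delta^\top)^2=o(N^4)$, which proves the claim. Gaussian interpolation bounds the change in mean free energy by $\beta$ times the largest covariance difference. So we may substitute the $W$ term.

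Third, replace the two-component rows of the $V_i$ by Gaussians, one at a time. The third derivatives with respect to entries in row $\mu$ of $A$ are $O(1+\langle|(Ax)_\mu|^3\rangle)$, where the brackets denote the Gibbs average. Deleting the weight $e^{-\beta(Ax)_\mu^2}$ can only increase this average, because the weight decreases with $|(Ax)_\mu|$. The remaining measure is independent of row $\mu$, so the expectation is bounded. The total error is $O(NP\cdot N^{-3/2})=o(N)$. ∎

*Upper bound.* Assume first that $n\ge\log^2N$, and use one run of section 4.1. The correlation of $z(t)$ and $z(t-1)$ is the iterate $\Psi^t(0)$, which tends to $1$. Hence $x(t)-x(t-1)\to0$ in $L^2$. Since $B$ is a geometric average over past times, also $x(t)-(Bx)(t)\to0$.

Recall that $c\|V\|^2=O(1)$. Taking $N\to\infty$ and then $t\to\infty$, the quantity $2\alpha H_c(s(t))/N$ therefore has the same limit as

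$$-\mathbb E\,x(t)\cdot U(t)=\mathbb E\,x(t)\cdot(\mathcal R_0x)(t)-\chi\,\mathbb E\,z(t-1)z(t)\longrightarrow R(1+Q)(1-\Lambda).$$

This upper bound passes to expectations, because $\min H_c\le H_c(0)$ and $H_c(0)/N$ is bounded in $L^2$. It extends to $n<\log^2N$ by Lemma 2, since deleting rows of $A$ lowers $\mathcal H$.

*Lower bound.* We use Gordon's inequality [14]. Let $\mathcal X_{x,e}$ and $\mathcal Y_{x,e}$ be continuous centred Gaussian processes on a product of compact sets. Suppose $\mathbb E\mathcal X_{x,e}\mathcal X_{x',e'}\ge\mathbb E\mathcal Y_{x,e}\mathcal Y_{x',e'}$, with equality when $x=x'$. Then, for continuous $\psi$,

$$\mathbb E\min_x\max_e\big(\mathcal X_{x,e}+\psi(x)\big)\ge\mathbb E\min_x\max_e\big(\mathcal Y_{x,e}+\psi(x)\big).$$

Put $a=\sqrt{\alpha c}/(1+\chi)$ and $b=\sqrt{\alpha(1-c)}$, so that $a^2+b^2=\alpha\kappa$. Take independent standard Gaussians $\gamma\in\mathbb R$, $h\in\mathbb R^P$ and $g\in\mathbb R^{2N}$. For unit vectors $e\in\mathbb R^P$ define

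$$\mathcal X=2a|x|\,e^\top Ax+N^{-1/2}\big(\sqrt2\,b\,x^\top Wx+\sqrt{4a^2+2b^2}\,\gamma|x|^2\big),$$

$$\mathcal Y=2N^{-1/2}|x|\big(a|x|\,h\cdot e-\sqrt{\alpha\kappa}\,g\cdot x\big).$$

With $d=|x||x'|-x\cdot x'$, their covariances differ by

$$N^{-1}d\,\big[4a^2|x||x'|(1-e\cdot e')+2b^2d\big]\ge0.$$

Now use $|Ax|^2\ge2a|x||Ax|-a^2|x|^2$, and take $\psi=(b^2-a^2)|x|^2$. The $\gamma$ term is of order $\sqrt N$, and $|h|^2/N\to\alpha c$. Also $2a\sqrt{\alpha c}+b^2-a^2=R(1+\Lambda)$. Writing $|x|^2=N(1+Q)r^2$, we obtain

$$\frac{\mathbb E\min\mathcal H}N\ge R\;\mathbb E\min_m\Big[(1+Q)(1+\Lambda)r^2-\frac{2r}{\zeta N}\sum_ig_im_i\Big]+o(1).\tag{14}$$

For $m_i^*=\operatorname{clip}(g_i/\zeta)$ we have the pointwise bound

$$2r\,g_im_i\le(1+r^2)\,g_im_i^*+\zeta\big(m_i^2-m_i^{*2}\big).$$

Indeed, the right side equals $r^2g_i^2/\zeta+\zeta m_i^2$ if $|g_i|\le\zeta$, and is at least $|g_i|(r^2+m_i^2)$ otherwise. Average over $i$, using $\mathbb E\,g_im_i^*=\Lambda\zeta(1+Q)$ and $\mathbb E\,m_i^{*2}=Q$. Up to a uniform $o(1)$, the bracket in (14) is at least

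$$(1+Q)\big[(1+\Lambda)r^2-(1+r^2)\Lambda-(r^2-1)\big]=(1+Q)(1-\Lambda).$$

The two bounds agree. Together with (ii), this proves (v).

## 5. Phase diagram and discussion

It remains to prove (ii) and (iii). The right side of (13) decreases strictly in $\chi>0$, from $\infty$ to $-\Gamma$. By (4), a solution also satisfies

$$\frac1\Lambda=\frac\zeta{1-\phi}\cdot\zeta(1+Q).$$

The first factor increases with $\zeta$, by concavity of the error function. The second has derivative $1+Q-2\,\mathbb E[g^2/\zeta^2;|g|<\zeta]\ge1-Q>0$. Their product runs from $0$ to $\infty$.

The solutions of (3) therefore form a single curve, parametrised by $\zeta>0$. Along it $\chi$ and $\Lambda$ decrease strictly, and

$$\alpha=\frac{1-\phi(\zeta)}{f(\chi)},\qquad f(\chi)=\frac{\chi R}\alpha,\qquad f'(\chi)=\kappa-2\Gamma(1-c)\chi.$$

By (13), $\Lambda\le1$ is equivalent to $\chi\le\chi_c$. On this range $f$ increases, so $\alpha$ increases strictly with $\zeta$ and tends to infinity.

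At the endpoint $\Lambda=1$, the parameter $\zeta$ solves $1-\phi=\zeta^2(1+Q)$. This equation involves neither $c$ nor $\Gamma$, and the resulting value of $1-\phi$ is the constant $\alpha_*=0.3374\ldots$. Since $f(\chi_c)=\chi_c^2\kappa(\chi_c)$, the endpoint is $\alpha=\alpha_c$. This proves (ii).

Finally, $\Lambda_{\rm MO}=1$ means $f'(\chi)=0$. The two lines are thus

$$\text{AT:}\quad\kappa=(1+\Gamma)(1-c)\chi,\qquad\qquad\text{MO:}\quad\kappa=2\Gamma(1-c)\chi.$$

They agree for $\Gamma=1$, and the second has no root for $\Gamma=0$. For $0<\Gamma<1$ its root exceeds $\chi_c$. Since $f$ increases up to that root, the root lies on the solution curve, at a smaller value of $\alpha$. This proves (iii) and completes the proof of the theorem. ∎

The proof shows that the frozen fraction equals $1-\alpha_*$ along the whole AT-line. In the extremely dilute limit the line is at $\alpha_c=(1+\Gamma)^2\alpha_*$.

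## 6. Conclusions

An ergodic state must change only slightly when a few of the $\omega_i$ are reversed. By (12), this requirement alone imposes the AT condition. Below $\alpha_c$, therefore, either the time averages fail to converge or the response violates the weak-memory condition in (2). For symmetric dilution this threshold is the MO-line, and the ground state energy reaches zero there at finite $\chi$. Whether the batch rule satisfies (2) for every $\alpha>\alpha_c$ is not settled here.
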